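# Coupled Group Codes for Matrix Multiplication on a Group-Based Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded distributed computing protects a matrix multiplication against straggling workers. When $k$ tasks are run on $n$ workers in $L$ heterogeneous groups, the group code of Kim, Sohn and Moon can be decoded group by group. For fixed $L$ and exponential completion times, its expected computing time approaches the optimum, which is that of an MDS code. We propose a *coupled group code*, whose group decoders exchange a few blocks. For independent completion times with any continuous distributions, its computing time *equals* the MDS time with probability at least $1-\delta$. The total exchange is $O(\sqrt{kL\Lambda}+L\Lambda)$ blocks, provided that $\Lambda=\log((2L+2)/\delta)\le k/4$.

We then assume groups of comparable size, smooth distributions, a rate bounded away from 0 and 1, and $L=o(n/\log^3 n)$. For every exchange budget, we determine the least expected computing time up to a relative error $o(\sqrt{L/n})$, over all linear schemes whose outputs are assigned to the decoders in advance. Coupled group codes attain it. In the same setting we find the budget needed for exact optimality, including its leading constant when $L\to\infty$.

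## I. Introduction

A distributed computation is only as fast as the workers it has to wait for. Lee et al. [2] removed the dependence on the slowest workers by encoding the $k$ tasks of a matrix multiplication with an $(n,k)$ maximum distance separable (MDS) code. The computation then ends when the $k$-th worker responds, and no linear code ends earlier. The price is a single decoding problem that involves all $k$ results.

Workers in a data center are arranged in racks, which differ in size and speed. Kim, Sohn and Moon [1] modeled this by $L$ heterogeneous groups and gave each group its own MDS code, so that decoding splits into $L$ independent jobs. Their main theorem gives a task allocation for which this *group code* approaches the expected computing time of the MDS code, for fixed $L$ and exponential completion times.

A group code still waits for its unluckiest group, and the surplus results of the other groups are lost. This paper shows that a small exchange among the decoders removes the loss, and it determines how much exchange is needed.

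### A. Main Contributions

We let the decoder of group $i$ send and receive at most $D_i$ blocks. The group code has $D_i=0$.

* **Exact optimality (Theorem 1).** For independent, continuously distributed completion times, a coupled group code finishes at the same instant as the MDS code with high probability. For fixed $L$, an exchange of $O(\sqrt{n\log n})$ blocks makes the exceptional probability smaller than any given inverse power of $n$.

The other results assume a *regular* system: comparable group sizes, smooth distributions with bounded second moments, a rate bounded away from 0 and 1, and $L=o(n/\log^3 n)$. The lower bounds cover all linear schemes with outputs assigned in advance, including array codes and interactive decoders. Let $\sigma_i$ and $\lambda_i$ be the standard deviation and the arrival rate of the number of results from group $i$ at the nominal finishing time.

* **The optimal trade-off (Theorems 2 and 3).** For every budget, coupled group codes minimize the expected computing time up to $o(\sqrt{L/n})$. When $L\to\infty$, the least excess over the MDS time is
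$$
\frac{\sum_i\sigma_i\,\psi(D_i/\sigma_i-z)}{\sum_i\lambda_i}+o\big(\sqrt{L/n}\big),
$$
where $z=\Phi^{-1}(1-1/L)$ and $\psi(x)=\mathbb E(Z-x)^+$ for a standard normal $Z$.
* **The case of no exchange.** Setting $D_i=0$ extends the main theorem of [1] to growing $L$ and gives its rate, $\Theta(\sqrt{L\log L/n})$. The allocation of [1] does not in general give the best constant (Corollary 2).
* **The threshold for exact optimality (Theorem 4).** For fixed $L\ge2$, the condition is $D_i/\sqrt n\to\infty$ for every $i$. For $L\to\infty$, the threshold is $D_i=2\sigma_i\sqrt{2\log L}$. Every MDS code needs $D_i=\Omega(n/L)$.

### B. Related Works

Decoders at the group level appear in the hierarchical scheme of Park et al. [3], which does not attain the MDS time. Reisizadeh et al. [4] and Kim, Park and Choi [5] reduce the latency of heterogeneous systems by giving workers unequal loads under one global code. Theorem 1 applies to unequal loads too, so their gains can be kept with group-wise decoding (Remark 1).

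Other codes approach the optimum with a central decoder. Random binary codes have an excess time of $O(\log n/n)$ on homogeneous workers [6], and sparse codes trade a small overhead for fast decoding [7], [8]. Reed–Solomon codes are exactly optimal and can be decoded in quasi-linear time. We do not claim a smaller total operation count than these. Our gain is exact optimality with almost independent decoders, which no MDS code can offer (Theorem 4).

The construction uses known ideas. It combines local and global constraints as partial-MDS codes do [9], with random coefficients as in [10]. Sharing data between small codes to absorb fluctuations underlies overlapped chunked codes [11] and hierarchical bundles [12]. The concavity used in Lemma 5 is the one behind Han's inequality [13]. To our knowledge, the converse over all linear schemes, the resulting trade-off and the threshold are new.

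### C. Notations

We write $[L]=\{1,\dots,L\}$ and $x^+=\max(x,0)$. Logarithms are natural. The standard normal density and distribution function are $\varphi$ and $\Phi$. The function $\psi(x)=\mathbb E(Z-x)^+=\varphi(x)-x\Phi(-x)$ is decreasing, convex and 1-Lipschitz.

## II. System Model and Target Problem

### A. System Model

There are $L\ge2$ groups. Group $i$ consists of the workers $w(i,j)$, $j\in[n_i]$, and $n=\sum_in_i$. The completion times are independent, and those of group $i$ have a known continuous distribution function $F_i$ on $[0,\infty)$ with $F_i(0)=0$. Let $N_i(t)$ be the number of workers of group $i$ that have finished by time $t$. Let $T_{k:n}$ be the $k$-th smallest completion time, where $k\le n$. The model of [1] is $F_i(t)=1-e^{-\mu_it}$ once time is measured in units of $1/k$, and we compare with [1] in this unit.

The goal is to compute $\mathbf A\boldsymbol x$, where $\mathbf A\in\mathbb R^{m\times d}$ is split into $k$ submatrices of $m/k$ rows. A *block* is a vector of $m/k$ reals. Arithmetic is exact.

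Let $\boldsymbol D=[D_1,\dots,D_L]$ be nonnegative integers. A *linear scheme with budget* $\boldsymbol D$ works as follows.

1. Each worker stores $m/k$ fixed linear combinations of the rows of $\mathbf A$. It multiplies them by $\boldsymbol x$ and gives the result to the decoder of its group.
2. Each entry of $\mathbf A\boldsymbol x$ is assigned in advance to one of the $L$ decoders or to a master, which must output it.
3. The decoders and the master know which workers have finished. They may send each other linear combinations of what they hold, in any number of rounds. Decoder $i$ sends at most $D_i$ blocks and receives at most $D_i$ blocks.

The computing time $T_{\rm comp}(C)$ of a scheme $C$ is the first time at which all outputs can be produced in this way. The budget measures how far decoding is from $L$ independent jobs. It does not count the delivery of the final outputs.

We now define the *coupled group code* $C_{\rm CG}(\boldsymbol a,\boldsymbol D)$. Its *task allocation* $\boldsymbol a$ consists of nonnegative integers with $g=k-\sum_ia_i\ge0$. Group $i$ gets $a_i$ private submatrices $\mathbf A_{i,0},\dots,\mathbf A_{i,a_i-1}$. The other $g$ submatrices are shared. Applying a $D_i\times g$ matrix $\mathbf G_i$ to the list of shared submatrices gives $\mathbf U_{i,0},\dots,\mathbf U_{i,D_i-1}$. Worker $w(i,j)$ stores $\mathbf P_i(j)$, where
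$$
\mathbf P_i(u)=\sum_{l<a_i}\mathbf A_{i,l}\,u^l+\sum_{l<D_i}\mathbf U_{i,l}\,u^{a_i+l}.
$$
For $\boldsymbol D=\boldsymbol 0$ and $g=0$ this is a group code of [1]. If $\sum_ia_i>k$, we agree to first lower the entries of $\boldsymbol a$ until their sum is $k$.

### B. Target Problem

Every scheme satisfies $T_{\rm comp}(C)\ge T_{k:n}$, because fewer than $k$ results do not determine $\mathbf A\boldsymbol x$. An MDS code with an unlimited budget gives equality. We ask when equality is possible with a small budget. More generally, we want to compute
$$
\Delta(\boldsymbol D)=\inf_C\ \mathbb E[T_{\rm comp}(C)]-\mathbb E[T_{k:n}],
$$
where $C$ ranges over all linear schemes with budget $\boldsymbol D$.

For the asymptotic results, put $\nu=n/L$ and let $t^*$ solve $\sum_in_iF_i(t^*)=k$. A sequence of systems with $n\to\infty$ is *regular* if $\log^3n=o(\nu)$ and there is a constant $c>0$ such that, for all $i$:

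* $c\nu\le n_i\le\nu/c$ and $c\le F_i(t^*)\le1-c$;
* on $[t^*-c,t^*+c]$, $F_i$ has a $(1/c)$-Lipschitz density $f_i$ with values in $[c,1/c]$;
* the second moment of $F_i$ is at most $1/c$.

Implied constants may depend on $c$. Markov's inequality gives $t^*=O(1)$. The systems of [1] are regular when $k/n$ stays away from 1. Define
$$
k_i^*=n_iF_i(t^*),\qquad \sigma_i^2=n_iF_i(t^*)\big(1-F_i(t^*)\big),\qquad \lambda_i=n_if_i(t^*),
$$
and put $\sigma=\sum_i\sigma_i$, $\lambda=\sum_i\lambda_i$ and $\lambda_{\min}=\min_i\lambda_i$. Then $\sigma_i=\Theta(\sqrt\nu)$ and $\lambda_i=\Theta(\nu)$. For exponential times, $\boldsymbol k^*$ is the allocation of [1, Theorem 3]. Our error term is
$$
r_n=(\log n/\nu)^{3/4}=o\big(\sqrt{L/n}\big).
$$

## III. Optimal Computing Time Analysis

We first give a condition under which a coupled group code can be decoded.

**Lemma 1.** *Let the entries of $\mathbf G_1,\dots,\mathbf G_L$ be independent standard normal variables. Almost surely, $C_{\rm CG}(\boldsymbol a,\boldsymbol D)$ can be decoded from every set of results whose numbers $N_i$ per group satisfy*
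$$
N_i\ge a_i\ \text{ for all } i,\qquad \sum_i\min(N_i,a_i+D_i)\ge k. \tag{1}
$$
*Decoder $i$ exchanges $D_i$ blocks with the master, counting both directions together.*

*Proof.* Lowering $\boldsymbol a$ to sum $k$ preserves (1), so we may assume $g\ge0$. Let $\boldsymbol b$ be the list of products of the shared submatrices with $\boldsymbol x$, and put $\boldsymbol u_i=\mathbf G_i\boldsymbol b$ and $e_i=\min(N_i,a_i+D_i)$.

*Step 1.* Decoder $i$ interpolates $e_i$ of its results. This gives $\mathbf P_i(u)\boldsymbol x$ modulo the monic polynomial $Q_i$ of degree $e_i$ that vanishes at their evaluation points. Monomials of degree below $e_i$ are unchanged by this reduction. Hence the coefficients of degrees $a_i,\dots,e_i-1$ of the remainder equal $\mathbf R_i\boldsymbol u_i$, where $\mathbf R_i=[\,\mathbf I\ \ *\,]$ is an $(e_i-a_i)\times D_i$ matrix determined by $Q_i$. The decoder sends these $e_i-a_i$ blocks.

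*Step 2.* The master now holds $\mathbf R_i\mathbf G_i\boldsymbol b$ for every $i$. By (1), these are at least $g$ equations. Each $\mathbf R_i$ has full row rank, so the stack of the matrices $\mathbf R_i\mathbf G_i$ has a density and has rank $g$ almost surely. There are finitely many sets of workers, so this holds for all of them at once. The master outputs $\boldsymbol b$ and returns the last $a_i+D_i-e_i$ blocks of $\boldsymbol u_i$ to decoder $i$.

*Step 3.* Decoder $i$ subtracts the corresponding terms from its $e_i$ results. What remains are the values of a polynomial of degree below $e_i$. A second interpolation gives its private blocks. ∎

From now on we fix matrices $\mathbf G_i$ with this property.

**Theorem 1.** *Let $0<\delta<1$ and $\Lambda=\log((2L+2)/\delta)$, and assume $k\ge4\Lambda$. For any group sizes and any continuous $F_1,\dots,F_L$, there are $\boldsymbol a$ and $\boldsymbol D$ such that*
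$$
\Pr\big[T_{\rm comp}(C_{\rm CG}(\boldsymbol a,\boldsymbol D))=T_{k:n}\big]\ge1-\delta,\qquad \sum_iD_i\le8\sqrt{kL\Lambda}+L\Lambda .
$$
*If the system is regular and $\Lambda=o(\nu)$, then also $D_i=O(\sqrt{\nu\Lambda})$ and $a_i+D_i=k_i^*+O(\sqrt{\nu\Lambda})$, and the expected excess over $T_{k:n}$ is $O(\sqrt{\delta n})$.*

*Proof.* If $X$ is a sum of independent $[0,1]$-valued variables with mean $h$, the Chernoff–Bernstein bounds give
$$
\Pr[X<h-\sqrt{2h\Lambda}]\le e^{-\Lambda},\qquad \Pr[X\ge h+\sqrt{2h\Lambda}+\Lambda]\le e^{-\Lambda}. \tag{2}
$$
Choose $t_\pm$ with $\sum_in_iF_i(t_\pm)=k\pm2\sqrt{k\Lambda}$, and take $t_+=\infty$ if $k+2\sqrt{k\Lambda}\ge n$. Put $h_i^\pm=n_iF_i(t_\pm)$. Since $k\ge4\Lambda$, we have $\sum_ih_i^+\le2k$ and $\sqrt{2k\Lambda}+\Lambda\le2\sqrt{k\Lambda}$. By (2), $t_-<T_{k:n}\le t_+$ except with probability $2e^{-\Lambda}$.

Define
$$
a_i=\Big\lceil h_i^--\sqrt{2h_i^-\Lambda}\,\Big\rceil^+,\qquad a_i+D_i=\Big\lfloor h_i^++\sqrt{2h_i^+\Lambda}+\Lambda\Big\rfloor .
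$$
Here $D_i\ge0$ because $\Lambda>1$. By (2) and a union bound over $2L+2$ events, with probability at least $1-\delta$ every $i$ satisfies
$$
a_i\le N_i(t_-)\le N_i(T_{k:n})\le N_i(t_+)\le a_i+D_i .
$$
Then (1) holds at time $T_{k:n}$. By the Cauchy–Schwarz inequality,
$$
\sum_iD_i\le4\sqrt{k\Lambda}+2\sum_i\sqrt{2h_i^+\Lambda}+L\Lambda\le8\sqrt{kL\Lambda}+L\Lambda .
$$

In a regular system $t_\pm=t^*+O(\sqrt{\Lambda/n})$, which gives the bounds for each group. Condition (1) is monotone and holds with positive probability, so $T_{\rm comp}\le T_{n:n}$ always. Since $\mathbb E[T_{n:n}^2]\le n/c$, the expected excess is at most $\sqrt{\delta n/c}$. ∎

**Remark 1 (unequal loads).** Suppose that each worker evaluates $\mathbf P_i$ at up to $\ell$ points of its own, so that loads may differ as in [4], [5]. Let $N_i(t)$ count the delivered blocks. Then (2) holds with $\ell\Lambda$ in place of $\Lambda$ inside the probabilities. For $k\ge4\ell\Lambda$, the same proof gives a code that finishes together with the global MDS code with probability at least $1-\delta$, and $\sum_iD_i\le8\sqrt{kL\ell\Lambda}+L\ell\Lambda$.

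## IV. Computing Time Analysis

In Sections IV and V the system is regular and $n$ is large. The number of groups may be fixed or growing.

### A. Computing Time for an Arbitrary Task Allocation

Let $Z_1,\dots,Z_L$ be independent standard normal variables, and put
$$
X_i(s)=\sigma_iZ_i+\lambda_is,\qquad \xi=\max_i\frac{\sigma_i|Z_i|}{\lambda_i},\qquad \tau=40\sqrt{\log n}\,\max_i\frac{\sigma_i}{\lambda_i}.
$$
Then $\tau=\Theta(\sqrt{\log n/\nu})$, $r_n=o(\tau)$ and $\mathbb E\xi\le\tau/8$. Let $\boldsymbol\pi$ record the order in which the workers finish within each group. These orders are uniform and independent of the processes $N_i(\cdot)$.

**Lemma 2.** *The $Z_i$ can be constructed jointly with the completion times, and independently of $\boldsymbol\pi$, so that the following holds for some $\eta=O(\nu r_n)$. On an event $\mathcal E$ of probability at least $1-n^{-10}$, we have $\xi\le\tau/8$ and*
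$$
|N_i(t^*+s)-k_i^*-X_i(s)|\le\eta\qquad\text{for all } i\in[L],\ |s|\le\tau. \tag{3}
$$

*Proof.* See Appendix A. ∎

By the Cauchy–Schwarz inequality, a variable with second moment $O(n)$ contributes $O(n^{-4})$ to an expectation outside $\mathcal E$. This applies to $T_{n:n}$, $t^*$ and $\xi$, and we use it without further mention.

Put $\theta_{\rm MDS}=-\sum_i\sigma_iZ_i/\lambda$, so that $\sum_iX_i(s)=\lambda(s-\theta_{\rm MDS})$ and $|\theta_{\rm MDS}|\le\xi$. Summing (3) over $i$ gives
$$
T_{k:n}=t^*+\theta_{\rm MDS}+O(r_n)\ \text{ on }\mathcal E,\qquad \mathbb E[T_{k:n}]=t^*+O(r_n). \tag{4}
$$

For $\boldsymbol\alpha\in\mathbb R^L$, the Gaussian counterpart of the first time at which (1) holds is
$$
\theta_{\boldsymbol\alpha}=\min\Big\{\max_i\frac{y_i-\sigma_iZ_i}{\lambda_i}\ :\ \alpha_i\le y_i\le\alpha_i+D_i,\ \sum_iy_i\ge0\Big\}, \tag{5}
$$
with $\min\emptyset=\infty$. Equivalently, $\theta_{\boldsymbol\alpha}$ is the least $s$ such that $X_i(s)\ge\alpha_i$ for all $i$ and $\sum_i\min(X_i(s),\alpha_i+D_i)\ge0$. Let $\bar\theta_{\boldsymbol\alpha}\ge0$ be its value when all $Z_i$ are zero. Then
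$$
\bar\theta_{\boldsymbol\alpha}-\xi\le\theta_{\boldsymbol\alpha}\le\bar\theta_{\boldsymbol\alpha}+\xi,\qquad \theta_{\boldsymbol\alpha}\ge\theta_{\rm MDS},\qquad \theta_{\boldsymbol 0}\le\xi. \tag{6}
$$
The middle inequality holds because the maximum in (5) is at least the average with weights $\lambda_i/\lambda$. Define
$$
\Gamma(\boldsymbol D)=\inf_{\boldsymbol\alpha\in\mathbb R^L}\mathbb E[\theta_{\boldsymbol\alpha}].
$$
This is a convex minimization in $L$ variables, and (6) gives $0\le\Gamma(\boldsymbol D)\le\mathbb E\xi$.

**Lemma 3.** *(a) If $\bar\theta_{\boldsymbol\alpha}\le\tau/2$ and $a_i=\lceil k_i^*+\alpha_i\rceil^+$, then*
$$
\mathbb E[T_{\rm comp}(C_{\rm CG}(\boldsymbol a,\boldsymbol D))]\le t^*+\mathbb E[\theta_{\boldsymbol\alpha}]+O(r_n).
$$
*(b) A group code with dimensions $k_i$ satisfying $|k_i-k_i^*|\le1$ has expected computing time $t^*+\mathbb E[\max_i\sigma_iZ_i/\lambda_i]+O(r_n)$.*

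*Proof.* (a) On $\mathcal E$, let $\boldsymbol y$ attain (5) and put $s=\theta_{\boldsymbol\alpha}+\eta/\lambda_{\min}$. By (6), $|s|\le\tau$. By (3), $N_i(t^*+s)\ge k_i^*+y_i$. At this time $N_i\ge a_i$ and $\min(N_i,a_i+D_i)\ge k_i^*+y_i$, so (1) holds. Since (1) is monotone, it also holds when all workers have finished. Hence $T_{\rm comp}\le T_{n:n}$ outside $\mathcal E$.

(b) On $\mathcal E$, (3) shows that group $i$ delivers its $k_i$-th result at time $t^*-\sigma_iZ_i/\lambda_i+O(r_n)$. Take the maximum over $i$ and use the symmetry of the $Z_i$. ∎

### B. Optimizing over All Linear Schemes

Fix any linear scheme with budget $\boldsymbol D$. Every number that it handles is a linear functional of the arbitrary vector $\mathbf A\boldsymbol x\in\mathbb R^m$. For a space $V$ of such functionals, let $\rho(V)=(k/m)\dim V$ be its dimension in blocks. Let $M_i$ be the span of the outputs assigned to decoder $i$, and let $V_i$ be the span of the results that it has received from its group.

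**Lemma 4.** *If the scheme can finish with $N_i$ results from each group $i$, then*
$$
\rho(M_i+V_i)\le N_i+D_i\quad\text{for all } i, \tag{7}
$$
$$
\sum_i\min\big\{N_i,\ \rho(M_i+V_i),\ \rho(M_i)+D_i\big\}\ge k. \tag{8}
$$

*Proof.* Decoder $i$ holds at most $N_i+D_i$ blocks, and their span contains $M_i+V_i$. This gives (7).

Let $I$ be the set of groups for which the third term attains the minimum in (8). Let $Y_i$ be the span of everything that decoder $i$ sends. By induction over the messages, all that is known to the master and to the decoders outside $I$ lies in $\sum_{i\notin I}V_i+\sum_{i\in I}Y_i$. Adding $\sum_{i\in I}M_i$ to this space gives all outputs. Therefore
$$
k\le\sum_{i\notin I}\rho(V_i)+\sum_{i\in I}\big(\rho(M_i)+D_i\big).
$$
Since $\rho(V_i)\le\min\{N_i,\rho(M_i+V_i)\}$, this gives (8). ∎

The next lemma is the key to the converse. It says that every scheme obeys condition (1), up to $O(\log n)$ blocks per group. The reason is that, near the finishing time, a new result rarely enlarges the space $M_i+V_i$.

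Put $b_i^-=\lfloor k_i^*-2\lambda_i\tau\rfloor$ and $b_i^+=\lceil k_i^*+2\lambda_i\tau\rceil$. On $\mathcal E$, we have $b_i^-\le N_i(t)\le b_i^+$ whenever $|t-t^*|\le\tau$.

**Lemma 5.** *There are integers $a_i$ and reals $J_i\ge0$, which depend only on the scheme and on $\boldsymbol\pi$, with the following properties. First, $\mathbb EJ_i=O(\log n)$, uniformly over schemes and budgets. Second, suppose that the scheme can finish with the first $N_i\in[b_i^-,b_i^+]$ results of each group $i$. Then*
$$
N_i\ge a_i\ \text{ for all } i,\qquad \sum_i\min(N_i,a_i+D_i+J_i)\ge k. \tag{9}
$$

*Proof.* Fix a group and drop its index. Put $W=b^+-b^-=O(\sqrt{\nu\log n})$ and $\kappa=\rho(M)$. For a set $S$ of workers of the group, let $V(S)$ be the span of their results, and put
$$
q(S)=\rho(M+V(S))-\kappa.
$$
This function is monotone and submodular, and $q(\emptyset)=0$. It grows by at most 1 when a worker is added. Let $S_N$ be the first $N$ workers to finish, and write $q(N)=q(S_N)$. Then (7) reads
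$$
\kappa+q(N)\le N+D. \tag{10}
$$
It suffices to choose $a$ and $J$ so that, for every $N\in[b^-,b^+]$ satisfying (10), we have $N\ge a$ and the group's term in (8) is at most $a+D+J$.

*Case 1: $D\ge W$ or $\kappa\le b^-$.* Take $a=b^-$ and $J=0$. The term is at most $\min(N,\kappa+D)\le a+D$.

*Case 2: $D<W$ and $\kappa>b^-$.* If no $N\in[b^-,b^+]$ satisfies (10), take $a=b^+$ and $J=0$. Otherwise let $a$ be the least such $N$, and let $J=q(b^+)-q(b^-)$. For $a\le N\le b^+$, the term is at most
$$
\kappa+q(N)\le\kappa+q(a)+J\le a+D+J.
$$

It remains to bound $\mathbb EJ$ in Case 2. If (10) holds at $a$, it also holds at $b^+$, and then $q(b^+)\le b^++D-\kappa<2W$. Put $\tilde q=\min(q,2W)$. For every finishing order we then have
$$
J\le\tilde q(b^+)-\tilde q(b^-).
$$
The truncation $\tilde q$ is again monotone and submodular. Removing the first worker $j$ can therefore only increase the gain from the $(N+1)$-th worker. As the order is uniform,
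$$
\mathbb E[\tilde q(N+1)-\tilde q(N)]\le\mathbb E[\tilde q(S_{N+1}\setminus j)-\tilde q(S_N\setminus j)]=\mathbb E[\tilde q(N)-\tilde q(N-1)]. \tag{11}
$$
So $\mathbb E\tilde q(N)$ is concave in $N$, and each of its increments beyond $b^-$ is at most $2W/b^-$. Hence $\mathbb EJ\le2W^2/b^-=O(\log n)$. ∎

**Theorem 2.** *In a regular system, uniformly over all budgets $\boldsymbol D$,*
$$
\Delta(\boldsymbol D)=\Gamma(\boldsymbol D)+O\big((L\log n/n)^{3/4}\big).
$$
*A coupled group code attains this value within the same error.*

*Proof.* *Upper bound.* Choose $\boldsymbol\alpha$ with $\mathbb E\theta_{\boldsymbol\alpha}\le\Gamma(\boldsymbol D)+r_n$. By (6), $\bar\theta_{\boldsymbol\alpha}\le2\mathbb E\xi+r_n\le\tau/2$. Apply Lemma 3(a) and (4).

*Lower bound.* Let $T$ be the computing time of any scheme. Take $a_i$ and $J_i$ from Lemma 5, and put $\bar J=\frac1L\sum_iJ_i$ and $\alpha_i=a_i-k_i^*+\bar J$.

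Work on $\mathcal E$, where $T\ge T_{k:n}\ge t^*-\tau$. Suppose first that $s=T-t^*\le\tau$. By (9), the vector
$$
y_i=\min(N_i(T),a_i+D_i)-k_i^*+\bar J
$$
is feasible in (5). By (3), $y_i\le X_i(s)+\eta+\bar J$. Thus $\theta_{\boldsymbol\alpha}\le s+(\eta+\bar J)/\lambda_{\min}$. Whether or not $s\le\tau$, we obtain
$$
T\ge t^*+\min(\theta_{\boldsymbol\alpha},\tau)-(\eta+\bar J)/\lambda_{\min}.
$$

Let $\boldsymbol\alpha'=\boldsymbol\alpha$ if $\bar\theta_{\boldsymbol\alpha}\le\tau/2$, and let $\boldsymbol\alpha'=\boldsymbol 0$ otherwise. By (6), in the first case $\theta_{\boldsymbol\alpha}\le\tau$, and in the second case $\min(\theta_{\boldsymbol\alpha},\tau)\ge3\tau/8\ge\theta_{\boldsymbol 0}$. Hence $\min(\theta_{\boldsymbol\alpha},\tau)\ge\theta_{\boldsymbol\alpha'}$ on $\mathcal E$. Also $|\theta_{\boldsymbol\alpha'}|\le\tau+\xi$ everywhere.

The vector $\boldsymbol\alpha'$ is a function of $\boldsymbol\pi$, so it is independent of the $Z_i$. Therefore $\mathbb E\theta_{\boldsymbol\alpha'}\ge\Gamma(\boldsymbol D)$. Since $\mathbb E\bar J=O(\log n)=O(\nu r_n)$, we get $\mathbb ET\ge t^*+\Gamma(\boldsymbol D)-O(r_n)$. Now use (4). ∎

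### C. A Fixed Number of Groups

For fixed $L$, the variable
$$
X_i(\theta_{\rm MDS})=\sigma_iZ_i-\frac{\lambda_i}{\lambda}\sum_j\sigma_jZ_j \tag{12}
$$
is centered normal with variance $\Theta(n)$. This yields the rate of convergence in the main theorem of [1].

**Corollary 1.** *In a regular system with fixed $L$, $\Delta(\boldsymbol 0)=\Theta(n^{-1/2})$.*

*Proof.* We have $\Gamma(\boldsymbol 0)\le\mathbb E\xi=O(n^{-1/2})$. Conversely, let $\sum_i\alpha_i\ge0$ and $d_i=\alpha_i-X_i(\theta_{\rm MDS})$. Then $\sum_id_i\ge0$ and $\theta_{\boldsymbol\alpha}-\theta_{\rm MDS}=\max_id_i/\lambda_i$. Hence $\lambda(\theta_{\boldsymbol\alpha}-\theta_{\rm MDS})\ge\sum_id_i^+\ge|d_1|$, and $\mathbb E|d_1|=\Omega(\sqrt n)$. ∎

For two groups the trade-off is explicit.

**Corollary 2.** *In a regular system with $L=2$, put $\omega^2=(\lambda_2^2\sigma_1^2+\lambda_1^2\sigma_2^2)/\lambda^2$ and $x^*=\Phi^{-1}(\lambda_1/\lambda)$. Then*
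$$
\Gamma(\boldsymbol D)=\omega\min_{x\in\mathbb R}\left[\frac{\psi(-x)}{\lambda_1}+\frac{\psi\big(x+\min(D_1,D_2)/\omega\big)}{\lambda_2}\right].
$$
*In particular $\Gamma(\boldsymbol 0)=\omega\lambda\varphi(x^*)/(\lambda_1\lambda_2)$. Up to $O(r_n)$, this is attained by a group code with $k_1=k_1^*+\omega x^*+O(1)$. The excess time of the allocation $\boldsymbol k^*$ is larger by the factor $e^{(x^*)^2/2}+o(1)$.*

*Proof.* If $\alpha_1+\alpha_2>0$, lowering $\boldsymbol\alpha$ until the sum is zero does not increase $\theta_{\boldsymbol\alpha}$. So assume $\alpha_1+\alpha_2\le0$. In (5) we may then take $y_2=-y_1$, with
$$
y_1\in[\alpha_1,\alpha_1+D_1]\cap[-\alpha_2-D_2,-\alpha_2].
$$
This interval has length at most $D'=\min(D_1,D_2)$. Every interval $[u,u+D']$ arises, from $\boldsymbol\alpha=[u,-u-D']$. Put $Y=X_1(\theta_{\rm MDS})=-X_2(\theta_{\rm MDS})$, which has variance $\omega^2$. For this interval,
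$$
\theta_{\boldsymbol\alpha}-\theta_{\rm MDS}=\frac{(u-Y)^+}{\lambda_1}+\frac{(Y-u-D')^+}{\lambda_2}.
$$
Taking expectations with $u=\omega x$ gives the formula. For $D'=0$, the derivative vanishes at $\Phi(x)=\lambda_1/\lambda$, and Lemma 3(a) gives the allocation. By Lemma 3(b), the excess time of $\boldsymbol k^*$ is $\omega\lambda\varphi(0)/(\lambda_1\lambda_2)+O(r_n)$. ∎

For example, take exponential times with $\boldsymbol\mu=[1,2]$, $\boldsymbol n=[3n/4,n/4]$ and $k=n/2$. The factor is then about $1.20$.

## V. Computing Time Analysis for Large $L$

### A. The Trade-off in Closed Form

**Theorem 3.** *In a regular system with $L\to\infty$, let $z=\Phi^{-1}(1-1/L)$. Uniformly over all budgets,*
$$
\Delta(\boldsymbol D)=\frac1\lambda\sum_i\sigma_i\,\psi\Big(\frac{D_i}{\sigma_i}-z\Big)+o\big(\sqrt{L/n}\big).
$$
*In particular, $\Delta(\boldsymbol 0)=(z+o(1))\,\sigma/\lambda=\Theta(\sqrt{L\log L/n})$.*

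*Proof.* See Appendix B. ∎

By the convexity of $\psi$, a given total budget is best divided in proportion to the $\sigma_i$. With $D_i=u\sigma_i$, the least excess time is $(\psi(u-z)+o(1))\,\sigma/\lambda$. It falls almost linearly until $u$ is close to $z$, and it is $o(\sqrt{L/n})$ once $u-z\to\infty$.

### B. The Threshold for Exact Optimality

Call a sequence of schemes *exactly optimal* if $\Pr[T_{\rm comp}=T_{k:n}]\to1$. For large $L$, this requires twice the budget $z\sigma_i$ just found.

**Theorem 4.** *Consider linear schemes with budget $\boldsymbol D$ in a regular system.*

*(a) For fixed $L$, exactly optimal schemes exist if and only if $D_i/\sqrt n\to\infty$ for every $i$. In that case coupled group codes are exactly optimal.*

*(b) Let $L\to\infty$ and fix $0<\varepsilon<1$. If $D_i\ge(2+\varepsilon)\sigma_i\sqrt{2\log L}$ for all $i$, there are exactly optimal coupled group codes. If $D_i\le(2-\varepsilon)\sigma_i\sqrt{2\log L}$ for at least $\varepsilon L$ groups, then $\Pr[T_{\rm comp}=T_{k:n}]\to0$ for every sequence of schemes.*

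*(c) If an exactly optimal scheme uses an MDS code, meaning that any $k$ results determine $\mathbf A\boldsymbol x$, then $D_i=\Omega(n/L)$ for every $i$.*

*Proof.* See Appendix C. ∎

## VI. Decoding Time Analysis

A *block operation* scales a block or adds two blocks. In line with [1], we charge $O(r^\beta)$ block operations, with $\beta>1$, for an interpolation or evaluation of size $r$, and we run the group decoders in parallel. The group code then costs $O(k_{\max}^\beta)$, where $k_{\max}=\max_ik_i^*$.

Take the code of Theorem 1 in a regular system with $\Lambda=o(\nu)$, and put $D=\sum_iD_i=O(\sqrt{kL\Lambda})$. Decoder $i$ performs two interpolations and one evaluation, each of size at most $a_i+D_i=(1+o(1))k_i^*$. Since $g\le D$, the master applies two matrices of size at most $D\times D$. The decoding time is therefore
$$
O\big(k_{\max}^\beta+kL\Lambda\big)\quad\text{block operations.}
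$$
This has the same order as for the group code when $L$ is fixed and $\delta=n^{-O(1)}$. For $\beta=2$ it has the same order whenever $L^3\Lambda=O(k)$. For larger $L$, the master's term dominates the bound.

The master's matrices depend only on which workers have finished. Only the leading $D_i$ coefficients of $Q_i$ enter $\mathbf R_i$, so preparing the matrices takes $O(kD+D^3)$ scalar operations. This is within the cost above when $m/k\ge\sqrt{kL\Lambda}$.

**Table I.** Regular systems with fixed $L$. The constant $B>0$ is arbitrary.

| Code | Exchange per decoder | Expected excess time | Block operations |
|---|---|---|---|
| MDS [2] | $\Omega(n)$ | $0$ | $O(k^\beta)$ |
| Group [1] | $0$ | $\Theta(n^{-1/2})$ | $O(k_{\max}^\beta)$ |
| Coupled group | $O(\sqrt{n\log n})$ | $O(n^{-B})$ | $O(k_{\max}^\beta)$ |

## VII. Conclusion

Coupling the group codes through a few shared submatrices turns the asymptotic optimality of [1] into exact optimality with high probability. In regular systems these codes are optimal for every budget, up to $o(\sqrt{L/n})$, among linear schemes with outputs assigned in advance. They also meet the threshold for exact optimality. Our lower bounds do not cover nonlinear schemes, or schemes that choose their output assignment after seeing the stragglers.

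## Appendix A: Proof of Lemma 2

We combine a quantile coupling at $t^*$ with a linearization in the manner of Bahadur [14].

Put $p=F_i(t^*)$, and let $G$ be the distribution function of $N_i(t^*)\sim\mathrm{Bin}(n_i,p)$. Let $H(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$ and
$$
v_j=\operatorname{sgn}(j-n_ip)\sqrt{2n_iH(j/n_i,p)}.
$$
The inequality of Alfers and Dinges, in the form proved by Zubkov and Serov [15], states that
$$
\Phi(v_j)\le G(j)\le\Phi(v_{j+1})\qquad\text{for }1\le j\le n_i-2.
$$

Given $N_i(t^*)=j$, use fresh randomness to draw $\Phi(Z_i)$ uniformly from $[G(j-1),G(j)]$. The $Z_i$ are then independent standard normal variables, and they are independent of $\boldsymbol\pi$.

By Hoeffding's inequality, $|j-k_i^*|=O(\sqrt{\nu\log n})$ except with probability $n^{-13}$. In that case $v_{j-1}\le Z_i\le v_{j+1}$. Taylor's formula gives $\sigma_iv_l=l-k_i^*+O((l-k_i^*)^2/\nu)$ for $l=j\pm1$. Therefore
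$$
N_i(t^*)=k_i^*+\sigma_iZ_i+O(\log n). \tag{13}
$$

For $|s|\le\tau$, the number of completions in group $i$ between $t^*$ and $t^*+s$ is binomial. Its mean is $\lambda_i|s|+O(\nu\tau^2)=\lambda_i|s|+O(\log n)$. By Bernstein's inequality, except with probability $n^{-13}$ it differs from its mean by
$$
O\big(\sqrt{\nu\tau\log n}+\log n\big)=O(\nu r_n).
$$
Apply this on a grid of $[-\tau,\tau]$ that contains the endpoints and has spacing at most $1/\nu$. There are $O(n)$ pairs of a group and a grid point. Since $N_i$ is monotone, the estimate extends to all $|s|\le\tau$ with an additional error $O(1)$. Together with (13), this gives (3).

Finally, $\max_i|Z_i|\le5\sqrt{\log n}$ except with probability $n^{-11}$, and then $\xi\le\tau/8$. The total exceptional probability is below $n^{-10}$ for large $n$. ∎

## Appendix B: Proof of Theorem 3

Put $\Psi=\sum_i\sigma_i\psi(D_i/\sigma_i-z)$, so that $0\le\Psi\le(z+1)\sigma$. We have $\sigma/\lambda=\Theta(\sqrt{L/n})$ and $z\sim\sqrt{2\log L}$. By Theorem 2, it suffices to prove $\lambda\Gamma(\boldsymbol D)=\Psi+o(\sigma)$. Fix $0<\varepsilon<1$. We use the bound
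$$
\Phi(-x-\varepsilon)\le e^{-\varepsilon x}\Phi(-x)\qquad(x\ge0). \tag{14}
$$

Given $s$ and $\boldsymbol\alpha$, write $\alpha_i=\lambda_is-x_i\sigma_i$ and $K=\sum_i\min(X_i(s),\alpha_i+D_i)$. Then $\theta_{\boldsymbol\alpha}\le s$ if and only if $K\ge0$ and $Z_i\ge-x_i$ for all $i$. Moreover,
$$
\mathbb EK=\lambda s-\sum_i\sigma_i\psi(D_i/\sigma_i-x_i),\qquad \operatorname{Var}K\le\sum_i\sigma_i^2=O(\sigma^2/L). \tag{15}
$$

*Upper bound.* Take $s=(\Psi+2\varepsilon\sigma)/\lambda$ and $x_i=z+\varepsilon$. Then $\mathbb EK\ge\varepsilon\sigma$. By (14), (15) and Chebyshev's inequality,
$$
P:=\Pr[\theta_{\boldsymbol\alpha}>s]\le e^{-\varepsilon z}+O\big(1/(\varepsilon^2L)\big).
$$
The function $K$ is concave in the $Z_i$. By Jensen's inequality, its value at zero is at least $\mathbb EK\ge0$. Hence $\bar\theta_{\boldsymbol\alpha}\le s$, and $\theta_{\boldsymbol\alpha}\le s+\xi$ by (6). Since $(\mathbb E\xi^2)^{1/2}=O(z\sigma/\lambda)$,
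$$
\lambda\,\mathbb E\theta_{\boldsymbol\alpha}\le\lambda s+O(z\sigma\sqrt P)=\Psi+2\varepsilon\sigma+o(\sigma).
$$

*Lower bound.* Take $s=(\Psi-3\varepsilon\sigma)/\lambda$. As $\Gamma\ge0$, we may assume $s>0$. Let $\boldsymbol\alpha$ be arbitrary, and put $I=\{i:x_i<z-\varepsilon\}$.

If $|I|\ge L/z^2$, then (14) gives
$$
\Pr[\theta_{\boldsymbol\alpha}\le s]\le\big(1-\Phi(\varepsilon-z)\big)^{|I|}\le\exp\big(-e^{\varepsilon(z-\varepsilon)}/z^2\big).
$$
If $|I|<L/z^2$, then (15) gives, for large $L$,
$$
\mathbb EK\le\lambda s-\Psi+\varepsilon\sigma+(z+1)\sum_{i\in I}\sigma_i\le-\varepsilon\sigma.
$$
In this case Chebyshev's inequality gives $\Pr[\theta_{\boldsymbol\alpha}\le s]=O(1/(\varepsilon^2L))$.

In both cases the probability is $o(1/z)$, uniformly in $\boldsymbol\alpha$. Also $\lambda s=O(z\sigma)$, $\theta_{\boldsymbol\alpha}\ge\theta_{\rm MDS}$ and $\lambda\mathbb E|\theta_{\rm MDS}|=O(\sigma/\sqrt L)$. Therefore
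$$
\lambda\,\mathbb E\theta_{\boldsymbol\alpha}\ge\lambda s\Pr[\theta_{\boldsymbol\alpha}>s]-\lambda\,\mathbb E|\theta_{\rm MDS}|\ge\Psi-3\varepsilon\sigma-o(\sigma).
$$
Letting $\varepsilon\to0$ proves the formula. The case $\boldsymbol D=\boldsymbol 0$ follows from $\psi(-z)=z+\psi(z)=z+o(1)$. ∎

## Appendix C: Proof of Theorem 4

Write $N_i=N_i(T_{k:n})$. Almost surely $\sum_iN_i=k$. By (3) and (4), on $\mathcal E$ we have $N_i\in[b_i^-,b_i^+]$ and
$$
N_i=k_i^*+X_i(\theta_{\rm MDS})+o(\sqrt\nu),\quad\text{uniformly in } i. \tag{16}
$$

For achievability we use the allocation $\lceil k_i^*-D_i/2\rceil^+$. By Lemma 1, this code finishes at $T_{k:n}$ whenever
$$
|N_i-k_i^*|\le D_i/2\quad\text{for all } i. \tag{17}
$$
For the converse, take $a_i$ and $J_i$ from Lemma 5. If a scheme finishes at $T_{k:n}$ and $\mathcal E$ holds, then (9) and $\sum_iN_i=k$ force
$$
a_i\le N_i\le a_i+D_i+J_i\quad\text{for all } i. \tag{18}
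$$
These intervals are determined by $\boldsymbol\pi$, so they are independent of the $Z_i$. By Markov's inequality, $\Pr[J_i>\sigma_i]=O(\log n/\sqrt\nu)=o(1)$.

(a) By (12), $X_i(\theta_{\rm MDS})$ is normal with variance $\Theta(n)$. If all $D_i/\sqrt n\to\infty$, then (16) gives (17) with probability tending to one. Suppose instead that $D_i=O(\sqrt n)$ for some $i$ along a subsequence. Apart from an event of probability $o(1)$, (16) and (18) confine $X_i(\theta_{\rm MDS})$ to an independent interval of length $O(\sqrt n)$. The probability of this is bounded away from one.

(b) The variance of $\theta_{\rm MDS}$ is $O(1/n)=o(1/\nu)$. So by (16), with probability tending to one,
$$
|N_i-k_i^*-\sigma_iZ_i|\le\sigma_i\quad\text{for all } i. \tag{19}
$$
Also $\max_i|Z_i|\le\sqrt{2\log L}$ with probability tending to one. For the larger budgets, this gives (17).

For the smaller budgets, with probability tending to one at least $\varepsilon L/2$ of the specified groups have $J_i\le\sigma_i$. Condition on such a $\boldsymbol\pi$. For each of these groups, (18) and (19) confine $Z_i$ to a fixed interval of length at most
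$$
D_i/\sigma_i+3\le(2-\varepsilon/2)\sqrt{2\log L}.
$$
The $Z_i$ miss their intervals independently, each with probability at least
$$
\Phi\big(-(1-\varepsilon/4)\sqrt{2\log L}\big)=L^{-(1-\varepsilon/4)^2+o(1)}.
$$
The probability that none of these $\varepsilon L/2$ variables misses tends to zero.

(c) Fix $i$, and use $\kappa$ and $q$ from the proof of Lemma 5. Suppose that the scheme finishes at $T_{k:n}$ and $\mathcal E$ holds. Then (8) forces $N_i\le\kappa+D_i$. With (10), this gives $q(b_i^-)\le q(N_i)\le2D_i$. Inequality (10) also gives $\kappa\le b_i^++D_i$. This event has probability $1-o(1)$, and $q\le n_i$ always. Hence $\mathbb Eq(b_i^-)\le2D_i+o(\nu)$.

Put $N'=\min(n_i,k)$. Regularity and $L\ge2$ give $N'-b_i^+=\Omega(\nu)$. In an MDS code any $N'$ results are linearly independent, so $q(N')\ge N'-\kappa$. The argument of (11) shows that $\mathbb Eq(N)$ is concave. Therefore
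$$
2D_i+o(\nu)\ge\frac{b_i^-}{N'}\,\big(N'-b_i^+-D_i\big).
$$
Since $b_i^-/N'=\Theta(1)$, we conclude that $D_i=\Omega(\nu)$. ∎

## References

[1] M. Kim, J.-y. Sohn and J. Moon, "Coded matrix multiplication on a group-based model," arXiv:1901.05162, 2019.

[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

[3] H. Park, K. Lee, J.-y. Sohn, C. Suh and J. Moon, "Hierarchical coding for distributed computing," arXiv:1801.04686, 2018.

[4] A. Reisizadeh, S. Prakash, R. Pedarsani and A. S. Avestimehr, "Coded computation over heterogeneous clusters," arXiv:1701.05973, 2017.

[5] D. Kim, H. Park and J. Choi, "Optimal load allocation for coded distributed computation in heterogeneous clusters," arXiv:1904.09496, 2019.

[6] M. Soleymani, M. V. Jamali and H. Mahdavifar, "Coded computing via binary linear codes: Designs and performance limits," arXiv:2103.01503, 2021.

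[7] N. Alon and M. Luby, "A linear time erasure-resilient code with nearly optimal recovery," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[8] A. Mallick, M. Chaudhari, U. Sheth, G. Palanikumar and G. Joshi, "Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication," arXiv:1804.10331, 2018.

[9] M. Blaum, J. L. Hafner and S. Hetzler, "Partial-MDS codes and their application to RAID type of architectures," arXiv:1205.0997, 2012.

[10] A. Neri and A.-L. Horlemann-Trautmann, "Random construction of partial MDS codes," arXiv:1801.05848, 2018.

[11] A. Heidarzadeh and A. H. Banihashemi, "Network codes with overlapping chunks over line networks: A case for linear-time codes," arXiv:1105.5736, 2011.

[12] J. Edmonds and M. Luby, "Erasure codes with a hierarchical bundle structure," 2017.

[13] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.

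[14] R. R. Bahadur, "A note on quantiles in large samples," *Ann. Math. Statist.*, vol. 37, 1966.

[15] A. M. Zubkov and A. A. Serov, "A full proof of universal inequalities for the distribution function of the binomial law," arXiv:1207.3838, 2012.
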